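# The exact convergence region of the Newton method for sums of univariate self-concordant functions

Claude

*Autonomous unpublished manuscript*

## Motivation

Consider the pure Newton iteration

$$x_{k+1}=x_k-(f''(x_k))^{-1}f'(x_k) \tag{1}$$

on a strongly self-concordant function $f$. By affine invariance, a convergence test using only the pair $(f'(x_k),f''(x_k))$ is a condition on the Newton decrement

$$\rho_k=\sqrt{f'(x_k)^T(f''(x_k))^{-1}f'(x_k)}.$$

The classical estimate $\rho_{k+1}\le\rho_k^2/(1-\rho_k)^2$ of [4] gives the convergence radius $(3-\sqrt5)/2\approx0.3820$. The note [2], which is our starting point, proves in dimension one the tight bound

$$\rho_{k+1}\le\beta(\rho_k),\qquad \beta(a)=4-a^2-4\sqrt{1-a^2}. \tag{2}$$

It deduces convergence for $\rho_0<\zeta\approx0.7282$, where $\beta(\zeta)=\zeta$. Hildebrand [1] treats a single step in arbitrary dimension by optimal control. Rubbens, Bousselmi, Hendrickx and Glineur [6] derive interpolation conditions for univariate self-concordant functions, recover (2), and compute the worst case of two steps numerically.

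Since (2) is tight, no argument requiring the decrement to decrease at every step can go beyond $\zeta$. The decrement may, however, grow temporarily without harming convergence. We study the following question.

*What is the largest value of the decrement which guarantees convergence of iteration (1)?*

We answer it for univariate functions and, in every dimension, for sums of univariate strongly self-concordant functions of affine forms. Convex quadratic terms and log-determinant barriers may be added. For these functions **convergence is guaranteed if and only if $\rho_0\le\xi\approx0.9415$**, where $\xi$ is the unique root in $(0,1)$ of

$$Q(a)=4a^7-4a^6+51a^5-42a^4-7a^3-66a^2+55a+8. \tag{3}$$

In this region $\rho_k\le1.78\,(\rho_0/\xi)^{2^k}$, while for every $\rho_0\in(\xi,1)$ the method can cycle. Thus the convergence criterion of [2] holds for a larger class and with a larger constant, and the new constant is optimal. To our knowledge the exact radius was unknown even in dimension one. For arbitrary multivariate strongly self-concordant functions we prove only that the radius is at most $\xi$.

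The gain comes from considering two steps together. In dimension one, a step can do worse than squaring the decrement only by overshooting the minimizer. The next step then returns over an interval on which the function is already constrained. We first quantify this effect and then show that it survives the coupling between summands.

## Quadratic convergence region for univariate self-concordant functions

**Definition 0.1.** A $C^3$ function $f$ with $f''\succ0$ on an open convex set $D$ is *strongly self-concordant* if $|f'''(x)[h,h,h]|\le2(f''(x)[h,h])^{3/2}$ for all $x,h$, and $f$ tends to $+\infty$ at every boundary point of $D$.

We write $\|\cdot\|_x$ for the norm defined by $f''(x)$ and $\|\cdot\|_x^*$ for its dual. We use the following standard facts, see [4, Section 2.1] and [3, Section 4.1].

- Sums and affine substitutions preserve strong self-concordance, provided the resulting Hessian is positive definite.
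- If $\|h\|_x<1$, then $x+h\in D$ and $\|\cdot\|_{x+h}\le\|\cdot\|_x/(1-\|h\|_x)$.
- If the decrement at $x$ is $\rho<1$, then $f$ has a unique minimizer $x^*$, and $\|x-x^*\|_x\le\rho/(1-\rho)$.

The function $\beta$ satisfies

$$\beta(a)=a^2+\frac{2a^4}{(1+\sqrt{1-a^2})^2},\qquad\text{hence}\qquad \beta(ua)\le u^2\beta(a)\quad(a,u\in[0,1]). \tag{4}$$

Its counterpart for two steps is defined for $K\in(0,1)$ by

$$\psi(K)=\max_{\sigma>0}G(K,\sigma),\qquad G(K,\sigma)=\frac{4\sigma^2}{\sigma+1-K}-\sigma^2-\sigma-K.$$

**Lemma 0.2.** *The ratio $\psi(K)/K^2$ is continuous, nondecreasing, and at least $1+K^2/4$. The equation $\psi(a^2)=a$ has a unique solution $\xi\in(0,1)$. It is the only root of (3) in $(0,1)$, and $0.94<\xi<0.942$. Moreover,*

$$\psi(K)\le K^2/\xi^3\qquad(0<K\le\xi^2). \tag{5}$$

*Proof.* The substitution $\sigma=1+K-2\varepsilon$, with $\varepsilon<(1+K)/2$, gives

$$G=K^2+2\varepsilon\left(\frac{(K-\varepsilon)^2}{1-\varepsilon}-\varepsilon\right). \tag{6}$$

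The second term is nonpositive for $\varepsilon\le0$. It is also nonpositive for $\varepsilon\ge K$, because then $0\le\varepsilon-K<1-\varepsilon$. For small $\varepsilon>0$ it is positive. Hence the maximum is attained at some $\varepsilon\in(0,K)$, and

$$\frac{\psi(K)}{K^2}=1+2\max_{0\le\theta\le1}\left(\frac{K\theta(1-\theta)^2}{1-K\theta}-\theta^2\right).$$

This is continuous and nondecreasing in $K$. The lower bound follows by taking $\theta=K/4$, since $(1-K/4)^2\ge\frac34(1-K^2/4)$. Therefore $\psi(a^2)/a$ increases strictly from $0$ to a limit exceeding $1$. This gives existence and uniqueness of $\xi$, as well as (5).

Next, $(\sigma+1-a^2)(a-G(a^2,\sigma))$ equals the cubic

$$\sigma^3-(2+a^2)\sigma^2+(1+a)\sigma+a(1+a)(1-a^2).$$

For $a\in(0,1)$ this cubic is positive at $0$ and has positive derivative for $\sigma\le0$. So $\psi(a^2)=a$ holds exactly when the cubic has a multiple root. Its discriminant is $-a(1+a)^2Q(a)$. Finally, $Q(0.94)>0.04$ and $Q(0.942)<-0.01$. □

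Let $\varphi$ be strongly self-concordant on an interval, which contains all points considered below. Put $s=(\varphi'')^{-1/2}$. Then $s$ is $C^1$ and $|s'|\le1$. Define the *residual* of a step from $t$ to $t'$ by

$$r(t,t')=s(t')\big(\varphi'(t')-\varphi'(t)-\varphi''(t)(t'-t)\big).$$

For a Newton step, $|r(t,t')|$ is the new decrement.

Given a point $t_1$ and a number $\lambda$, set

$$y(t)=(\varphi'(t)-\lambda)s(t),\qquad w(t)=\frac{t_1-t}{s(t)},\qquad P_\pm=(1\pm y)(1\pm w).$$

The products $P_\pm$ appear in [1, Section 2] as first integrals of the bang-bang trajectories. From $y'=(1+s'y)/s$ and $w'=-(1+s'w)/s$ we get

$$P_\pm'=\frac{(1\mp s')(w-y)}{s},\qquad (y-w)'=\frac{2+s'(y+w)}{s}. \tag{7}$$

In particular, both products are nondecreasing wherever $y\le w$.

The next two lemmas put known tools into the form we need. The first is an interpolation inequality of the kind derived in [6]. The second is a signed version of (2).

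**Lemma 0.3.** *(a) Let $t\le t'$ and $m=\frac12(s(t)+s(t')-(t'-t))>0$. Then*

$$\varphi'(t')-\varphi'(t)\le\frac2m-\frac1{s(t)}-\frac1{s(t')},$$

*and equality requires $m=s(t)$ or $m=s(t')$.*

*(b) Let $t\le t'\le t_1$, with $y(t)<1$, $w(t)<1$ and $y(t')\ge0$. Then $\sqrt{P_-(t)}+\sqrt{P_+(t')}\le2$.*

*Proof.* For $z\in[t,t']$ we have $s(z)\ge\max\{s(t)-(z-t),\,s(t')-(t'-z)\}$. The two lines meet in $[t,t']$ at height $m$. Integrating $s^{-2}$ gives the inequality in (a). Since $s$ is $C^1$, equality forces the lines to meet at an endpoint.

For (b), put

$$p_1=\frac{1-y(t)}{s(t)},\quad p_2=\frac{1+y(t')}{s(t')},\quad q_1=s(t)(1-w(t)),\quad q_2=s(t')(1+w(t')).$$

These numbers are positive, $q_1+q_2=2m$, and $p_1+p_2\le2/m$ by (a). The Cauchy–Schwarz inequality gives $\sqrt{p_1q_1}+\sqrt{p_2q_2}\le2$. □

**Lemma 0.4.** *Let $t_1=t_0+as(t_0)$ with $a>0$. Then $r(t_0,t_1)\ge-a^2$. If $a<1$, then also $r(t_0,t_1)\le\beta(a)$. For a step to the left the same bounds hold for $-r$.*

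*Proof.* Take $\lambda=\varphi'(t_0)+a/s(t_0)$. Then $y(t_0)=-a$, $w(t_0)=a$ and $y(t_1)=r$. Thus $P_\pm(t_0)=1-a^2$ and $P_+(t_1)=1+r$.

If $r\le0$, then $y\le0\le w$ on $[t_0,t_1]$, and (7) gives $1+r\ge1-a^2$. If $r>0$ and $a<1$, then Lemma 0.3(b) gives $1+r\le(2-\sqrt{1-a^2})^2=1+\beta(a)$. The last assertion follows by reflection. □

We now bound how far a step can return after an overshoot.

**Lemma 0.5.** *Let $t<t_1$, with $y(t)=-p\le0$, $w(t)<1$ and $y(t_1)>0$. Then $K=1-P_-(t)$ lies in $(0,1)$, and*

$$\frac{y(t_1)s(t_1)}{t_1-t}<\frac{K+\psi(K)}{K+p}. \tag{8}$$

*In particular, if $t_1=t_0+as(t_0)$ with $0<a\le\xi$ and $r(t_0,t_1)>0$, then*

$$r(t_0,t_1)\,s(t_1)<\frac a\xi\,(t_1-t_0). \tag{9}$$

*Proof.* Let $t^*\in[t,t_1)$ be the zero of $y$. By (7), $0<P_-(t)\le P_-(t^*)<1$, so $K\in(0,1)$.

Rescale the variable so that $s(t)=1+p$, and write $\sigma=s(t_1)$. Then

$$t_1-t=K+p,\qquad \varphi'(t)-\lambda=\frac1{s(t)}-1.$$

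Lemma 0.3(a) applies with $m=(\sigma+1-K)/2$ and yields

$$y(t_1)s(t_1)=\sigma^2(\varphi'(t_1)-\lambda)\le K+G(K,\sigma)\le K+\psi(K).$$

In the notation of (6) we have $m=1-\varepsilon$. Equality in the first inequality therefore requires $\varepsilon=-p$ or $\varepsilon=K$. In both cases $G\le K^2<\psi(K)$. This proves (8).

For (9), take $t=t_0$ and $\lambda$ as in Lemma 0.4, so that $p=a$ and $K=a^2$. By (5), the right-hand side of (8) is at most $a(1+a^2/\xi^3)/(1+a)$. This is at most $a/\xi$, because $\xi+a^2/\xi^2\le1+a$ holds at $a=0$ and $a=\xi$, and hence in between by convexity. □

The following estimate is the main tool. Its second step need not be an exact Newton step, which will be essential in higher dimensions.

**Lemma 0.6.** *Let $t_0\le t_2<t_1$, and put $a=(t_1-t_0)/s(t_0)$, $c=(t_1-t_2)/s(t_1)$. Suppose that $c\le r(t_0,t_1)+\delta$, where $\delta\ge0$ and $A:=a^2+\delta\le8/9$. Then*

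$$|r(t_1,t_2)|<\psi(A).$$

*Proof.* Take $\lambda=\varphi'(t_1)-c/s(t_1)$, so that $y(t_1)=c$ and $y(t_2)=r(t_1,t_2)$. Since $t+s(t)$ is nondecreasing and $a<1$, we have $0\le w<1$ on $[t_0,t_1]$. Since $0<(1-a)s(t_0)\le s(t_1)$, we also have

$$P_-(t_0)=1-a^2-\big(c-r(t_0,t_1)\big)\frac{(1-a)s(t_0)}{s(t_1)}\ge1-A>0.$$

In particular $y(t_0)<1$.

Suppose first that $y(t_2)=-p\le0$. By (7), $K=1-P_-(t_2)\le A$. Apply (8) with $t=t_2$. Its left-hand side equals $1$, so $p<\psi(K)\le\psi(A)$.

Now suppose that $y(t_2)=p^2$ with $p>0$. Lemma 0.4, applied to the step from $t_1$ to $t_2$, gives $p\le c$. As $s(t_2)\le(1+c)s(t_1)$, it follows that

$$w(t_2)\ge\frac c{1+c}\ge\frac p{1+p}. \tag{10}$$

If $y\le w$ throughout $[t_0,t_2]$, then (7) and (10) give $1-A\le P_-(t_2)\le1-p$. Hence $p^2\le A^2<\psi(A)$.

Otherwise $y>w$ somewhere in $[t_0,t_2]$. By (7) and $0\le w<1$, the function $y-w$ has positive derivative at each of its zeros. Thus $y(t_2)>w(t_2)$, and (10) gives $p(1+p)>1$, so $p>0.618$. Lemma 0.3(b) gives $P_+(t_2)\le1+\beta(\sqrt A)$, which by (10) implies

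$$p+\frac{2p^3}{1+p}\le\beta(\sqrt A). \tag{11}$$

The left-hand side exceeds $0.9$, while $\beta(\sqrt{0.61})<0.9$. Hence $A>0.61$.

Assume for contradiction that $p^2\ge\psi(A)$. Then $p^2\ge A^2(1+A^2/4)$, and so $p\ge A+A^3/9$. Inserting these bounds into (11) and using (4), we get

$$\frac A{18}+\frac{A(1+A^2/4)}{1+A}\le\frac1{(1+\sqrt{1-A})^2}.$$

Both sides increase with $A$. The following values therefore exclude every $A\in[0.61,8/9]$.

| Interval | Left side at left endpoint | Right side at right endpoint |
|---|---|---|
| $[0.61,\,0.75]$ | $>0.448$ | $4/9<0.445$ |
| $[0.75,\,0.84]$ | $>0.530$ | $25/49<0.511$ |
| $[0.84,\,8/9]$ | $>0.583$ | $9/16<0.563$ |

This completes the proof. □

**Corollary 0.7.** *Consider iteration (1) on univariate strongly self-concordant functions.*

*(a) Let $0<\rho_0\le\xi$. If $f'(x_0)f'(x_1)\ge0$, then $\rho_1\le\rho_0^2$. Otherwise $x_2$ lies between $x_0$ and $x_1$, and $\rho_2<\psi(\rho_0^2)$. The last bound is best possible for each such $\rho_0$.*

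*(b) For every $a\in(\xi,1)$ there is such a function on $\mathbb R$, and a starting point, with $\rho_0=a$ and $x_2=x_0\ne x_1$.*

*Proof.* We may assume $x_0<x_1$. The bounds in (a) follow from Lemma 0.4, from (9), and from Lemma 0.6 with $\delta=0$. Note that $\xi^2<8/9$.

For the examples, fix $a\in(0,1)$. Put $K=a^2$ and $L=a+a^2$, and let $\varepsilon\in(0,K)$ maximize (6). Define

$$s_*(t)=1-\varepsilon+|t-a-\varepsilon|,\qquad 0\le t\le L.$$

Let $\mathcal C$ be the convex set of $C^1$ functions $s$ on $[0,L]$ with $|s'|\le1$ and the same endpoint values as $s_*$, namely $s(0)=1+a$ and $s(L)=\sigma=1+K-2\varepsilon$. All of them satisfy $s\ge s_*>0$. Rounding off the corner shows that $s_*$ is a uniform limit of elements of $\mathcal C$.

Each $s\in\mathcal C$ extends to a positive $C^1$ function on $\mathbb R$ with $|s'|\le1$. The conditions $f''=s^{-2}$ and $f'(0)=-a/(1+a)$ then define a strongly self-concordant function. Starting at $x_0=0$ we get $\rho_0=a$ and $x_1=L$. The point $x_2$ depends continuously on $s$ in the uniform norm.

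For $s=s_*$, integration gives $\sigma^2f'(L)=K+\psi(K)>0$, and hence $x_2=a-\psi(a^2)$.

If $a\le\xi$, this point lies in $[0,a]$, where the decrement at $t$ equals $a-t$. So $\rho_2\to\psi(a^2)$ as $s\to s_*$, which completes (a).

If $a>\xi$, then $x_2<0$ for $s\in\mathcal C$ close to $s_*$. For the affine element of $\mathcal C$ we have

$$x_2=L\left(1-\frac{\sigma}{1+a}+\frac{\sigma^2}{(1+a)^2}\right)>0.$$

Since $\mathcal C$ is convex, some $s\in\mathcal C$ gives $x_2=0$. □

## Quadratic convergence region for sums of univariate self-concordant functions

**Definition 0.8.** The class $\mathcal S$ consists of the functions

$$f(x)=\ell(x)+\sum_{i=1}^Nf_i(M_ix+v_i),\qquad x\in D\subset\mathbb R^n,$$

with $f''\succ0$. Here $\ell$ is affine, each $f_i$ is strongly self-concordant on a domain in $\mathbb R^{n_i}$, and $D$ is the set where all terms are defined. Each $f_i$ must either be univariate or satisfy

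$$\|f_i'(z+h)-f_i'(z)-f_i''(z)h\|_{z+h}^*\le\|h\|_z^2\qquad\text{whenever }\|h\|_z<1. \tag{12}$$

The numbers $n,N$ are arbitrary. The class contains all univariate strongly self-concordant functions. It is closed under restriction to affine subspaces and under addition of convex quadratic functions.

Condition (12) admits the barrier $-\log\det$ on positive definite matrices. Indeed, by a congruence we may take $z=I$. The vector in (12) is then $-h^2(I+h)^{-1}$, and its norm is $\|h^2\|_F\le\|h\|_F^2$.

**Theorem 0.9.** *Let $f\in\mathcal S$ and $0<\rho_0\le\xi$. Then $x_1\in D$, and at least one of the following holds:*

$$\text{(i)}\ \ \rho_1<\frac{\rho_0^2}{\xi};\qquad\qquad\text{(ii)}\ \ x_2\in D\ \text{ and }\ \rho_2<\frac{\rho_0^4}{\xi^3}.$$

The proof begins with a projection argument familiar from the analysis of the logarithmic barrier [5]. We then show that if (i) fails, a single univariate summand dominates the first step and can be handled by Lemma 0.6.

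*Proof.* Write $\rho=\rho_0$, $u=\rho/\xi\le1$ and $z_i^k=M_ix_k+v_i$. Let $a_i=\|z_i^1-z_i^0\|_{z_i^0}$, in the norm of $f_i$. Then $\sum a_i^2=\rho^2<1$, so $x_1\in D$.

*Step 1: projection.* Equip $\bigoplus_i\mathbb R^{n_i}$ with the scalar product given by the Hessians $f_i''(z_i^1)$, and denote the norm by $|\cdot|$. Let $Mh=(M_ih)_i$, and let $\Pi$ be the orthogonal projector onto the range of $M$. Define $B=M(x_1-x_0)$, $V=M(x_1-x_2)$, and $R=(R_i)_i$ with

$$R_i=f_i''(z_i^1)^{-1}\big(f_i'(z_i^1)-f_i'(z_i^0)-f_i''(z_i^0)(z_i^1-z_i^0)\big).$$

The Newton equations at $x_0$ and $x_1$ give $\langle R,Mh\rangle=f'(x_1)^Th=\langle V,Mh\rangle$ for all $h$. Thus

$$V=\Pi R,\qquad\rho_1^2=|V|^2\le\sum_i|R_i|^2. \tag{13}$$

Lemma 0.4 and (12) give $|R_i|\le\beta(a_i)$. By (4), for every index set $J$,

$$\Big(\sum_{i\in J}|R_i|^2\Big)^{1/2}\le\beta\Big(\big(\textstyle\sum_{i\in J}a_i^2\big)^{1/2}\Big). \tag{14}$$

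*Step 2: a dominant summand.* Suppose that (i) fails, that is, $\rho_1\ge u\rho$. By (13) some index, say $1$, satisfies $|R_1|\ge ua_1>0$. Write $a=a_1$. Since $u>\rho\ge a$, we have $|R_1|>a^2$. Hence $f_1$ violates (12) and must be univariate.

Put $\varphi=f_1$ and $t_k=z_1^k$, with the axis oriented so that $t_0<t_1$. By Lemma 0.4, $r=r(t_0,t_1)$ is positive. Separating the first component and measuring it in units of $s(t_1)$, we write

$$R=(r,\bar R),\quad B=(b,\bar B),\quad V=(c,\bar V),\qquad b=\frac{t_1-t_0}{s(t_1)},\quad c=\frac{t_1-t_2}{s(t_1)}.$$

Let $\bar r,\bar b,\bar c$ be the norms of $\bar R,\bar B,\bar V$. Put $e=\sqrt{\rho^2-a^2}$ and $\tau=e^2/\rho^2$. From (14), the comparison of local norms, and (9), we obtain

$$r\le\beta(a),\qquad\bar r\le\beta(e),\qquad\bar b\le\frac e{1-e},\qquad\kappa:=\frac rb<\frac a\xi\le u. \tag{15}$$

By (4), $\beta(a/u)\ge\beta(a)/u^2\ge a/u$. Since $\beta(t)/t$ is increasing and $\beta(0.728)<0.728$, this forces $\xi\sqrt{1-\tau}=a/u>0.728$. Hence

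$$\tau<0.41,\qquad e^2<0.364.$$

Now (4) gives $\bar r\le1.23e^2\le0.505\rho^2$. Consequently $r^2\ge\rho^4/\xi^2-\bar r^2$ implies $r\ge0.93\rho^2$.

*Step 3: the second step in the dominant summand.* Since $\langle R-V,V\rangle=0$, we have $c^2+\bar c^2\le rc+\bar r\bar c$. Therefore

$$c(c-r)\le\frac{\bar r^2}4,\qquad\bar c(\bar c-\bar r)\le\frac{r^2}4. \tag{16}$$

Set $\delta=e^2/5$. Step 2 gives $\bar r^2/(4r)\le\delta$, so the first inequality in (16) implies $-\delta\le c\le r+\delta$. Put

$$A=a^2+\delta=\rho^2(1-0.8\tau)\le\xi^2<8/9.$$

Suppose that $c\le0$. Then $|c|\le\delta\le A/2$, so $t_2$ is in the domain of $\varphi$. Lemma 0.4 and (4) give $|r(t_1,t_2)|\le3\delta^2<A^2<\psi(A)$.

Suppose that $c>0$. By (15),

$$b-r\ge r\Big(\frac\rho a-1\Big)\ge\frac{r\tau}2\ge0.465e^2\ge\delta.$$

Thus $c\le b$, which means $t_0\le t_2<t_1$, and Lemma 0.6 applies.

In both cases $t_2$ is in the domain of $\varphi$, and by (5)

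$$|r(t_1,t_2)|<\psi(A)\le\xi u^4(1-0.8\tau)^2. \tag{17}$$

*Step 4: the second step in the other summands.* We claim that

$$\bar c\le0.69\,u^2\sqrt\nu,\qquad\nu=\min\{1,\tau/0.18\}. \tag{18}$$

First let $\tau\le0.18$. Every vector $Z$ satisfies $|\Pi Z-Z/2|=|Z|/2$. Apply this to $Z=R-\kappa B=(0,\bar R-\kappa\bar B)$, for which $\Pi Z=V-\kappa B$. We get $|\bar V-\frac12(\bar R+\kappa\bar B)|\le\frac12|\bar R-\kappa\bar B|$, and hence

$$\bar c\le\tfrac12\big(|\bar R+\kappa\bar B|+|\bar R-\kappa\bar B|\big)\le\sqrt{\bar r^2+\kappa^2\bar b^2}.$$

Here $e=u\xi\sqrt\tau\le0.4u\sqrt\nu$ and $\beta(0.4)<0.174$. By (4) and (15), $\bar r\le0.174u^2\sqrt\nu$ and $\kappa\bar b\le\frac23u^2\sqrt\nu$. Since $0.174^2+4/9<0.69^2$, (18) follows.

Now let $0.18\le\tau\le0.41$. The second inequality in (16), together with (4) and (15), gives

$$\frac{\bar c}{u^2}\le\frac{\beta_1+\sqrt{\beta_1^2+\beta_2^2}}2,\qquad\beta_1=\beta(0.942\sqrt\tau),\quad\beta_2=\beta(0.942\sqrt{1-\tau}).$$

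By (2), $\beta_1$ and $\beta_2$ are nonnegative convex functions of $\tau$. The right-hand side is therefore convex, and it suffices to check the endpoints. At $\tau=0.18$ we have $\beta_1<0.174$ and $\beta_2<1.185$, giving a value below $0.686$. At $\tau=0.41$ we have $\beta_1<0.446$ and $\beta_2<0.716$, giving a value below $0.645$. This proves (18).

*Step 5: conclusion.* Since $\bar c<1$, each $z_i^2$ with $i>1$ lies in the domain of $f_i$. Together with Step 3 this gives $x_2\in D$.

Apply (13) to the second Newton step, and (14) to its components with $i>1$. By (4), (17), (18) and $\beta(0.69)^2<0.396$,

$$\rho_2^2\le r(t_1,t_2)^2+\beta(\bar c)^2<u^8\big(\xi^2(1-0.8\tau)^4+0.396\,\nu\big).$$

The function $1-(1-0.8\tau)^4$ is concave and increasing on $[0,1]$. It vanishes at $0$ and exceeds $0.463$ at $\tau=0.18$, so it is at least $0.463\,\nu$. Since $0.463\,\xi^2>0.409$, we conclude that $\rho_2^2<\xi^2u^8$. This is (ii). □

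**Corollary 0.10.** *Let $n\ge1$, $x_0,g\in\mathbb R^n$ and $H\succ0$. Iteration (1) is well defined and converges to the minimizer for every $f\in\mathcal S$ with $(f'(x_0),f''(x_0))=(g,H)$ if and only if*

$$\rho_0=\sqrt{g^TH^{-1}g}\le\xi.$$

*In this case $\rho_k\le1.78\,(\rho_0/\xi)^{2^k}$ for all $k\ge0$.*

*Proof.* Let $u=\rho_0/\xi\le1$. Call an index $k$ good if $x_0,\dots,x_k\in D$ and $\rho_k\le\xi u^{2^k}$. The index $0$ is good. If $k$ is good, then so is $k+1$ or $k+2$, by Theorem 0.9 (the case $\rho_k=0$ is trivial). Hence all iterates lie in $D$.

If $k$ is not good, then $k-1$ is. By (13), (14) and (4),

$$\rho_k\le\beta(\rho_{k-1})\le\beta(\xi)u^{2^k}\le1.78\,u^{2^k}.$$

Thus $\rho_k\to0$ when $u<1$. When $u=1$, the strict inequalities in Theorem 0.9 give $\rho_1<\xi$ or $\rho_2<\xi$, and we restart the argument there. The standard facts then give $\|x_k-x^*\|_{x^*}\le\rho_k/(1-2\rho_k)$ for large $k$, so $x_k\to x^*$.

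Conversely, let $\rho_0>\xi$. If $\rho_0<1$, Corollary 0.7(b) provides a univariate function on which the method cycles. If $\rho_0\ge1$, the Newton step for $t-\log t$ from $t=1+\rho_0$ leads to $1-\rho_0^2\le0$, outside the domain. In either case add $\frac12\|z\|^2$ in $n-1$ further variables $z$, started at $z=0$. An affine change of coordinates then produces the prescribed data $(x_0,g,H)$. □

For objectives in $\mathcal S$, a damped or regularized method may therefore switch permanently to full steps as soon as $\rho_k\le\xi$. No test which uses only the current gradient and Hessian, and is valid on all of $\mathcal S$, permits an earlier switch.

The counterexamples also bound the convergence radius of the whole class of strongly self-concordant functions by $\xi$. The proof of Theorem 0.9, however, uses the decomposition into summands, and it leaves the following question open.

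**Problem 0.1.** *Does $\rho_0\le\xi$ imply convergence of (1) for every strongly self-concordant function in dimension $n\ge2$?*
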